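\documentclass{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\dg}{dg}

\begin{document}
\title[Separable generating functions and minimax growth]{Separable generating functions and minimax growth in large equity markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Campbell and Wong proposed to optimize functionally generated portfolios over generating functions of the separable form $\frac1n\sum_i\ell(p_i)$. We ask what is lost by using a single function of one variable, and answer in a minimax sense. The market is closed, frictionless and has continuous paths. The investor knows only a lower bound on the rate at which the market weights together accumulate local time at each size, an upper bound $\kappa\geq2$ on the largest eigenvalue of their correlation matrix, and possibly a floor under the capital distribution curve. First, we give explicit upper and lower bounds for the best growth rate that any long-only strategy can guarantee. The bounds agree to first order when the market is large relative to $\kappa$ and the floor leaves enough slack, and the lower bound comes from separable portfolios which overweight the stocks below a size threshold. Second, when short sales are allowed and the market weights are capped, we solve the problem exactly for finite $n$, provided that the local time profile is smooth with a unique nondegenerate peak and the market is large enough. The generating function $\frac1\kappa\sum_i\log f(p_i)$, where $f$ is the least concave majorant of the square root of the profile, is then optimal among all trading strategies.
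\end{abstract}

\keywords{stochastic portfolio theory, functionally generated portfolio, robust growth, capital distribution, exponentially concave function, local time, long-only constraint}


\maketitle

\section{Introduction} \label{sec:intro}
Stochastic portfolio theory (SPT) \cite{F02} looks for portfolios whose performance is determined by observable, macroscopic features of an equity market. Its main tool is functional generation. A function $\varphi$ on the unit simplex, typically exponentially concave \cite{PW16}, generates a portfolio whose relative log value is the change in $\varphi$ plus a term that accumulates with volatility. With hundreds of stocks, an arbitrary function on the simplex cannot be estimated from data. Campbell and Wong \cite{CW22} therefore restricted attention to
\begin{equation} \label{eqn:CW}
\varphi(\mathbf p)=\frac1n\sum_{i=1}^n\ell(p_i),\qquad e^{\ell}\text{ concave on }[0,1],
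\end{equation}
and showed that optimization over this family is well posed and computable. The restriction was made mainly for tractability, and the balance between bias and variance is one of the questions they left open \cite[Section 6(iii)]{CW22}. In particular, one would like to know how much a general function on the simplex, or a path-dependent strategy, could add.

A natural standard of comparison is the best growth rate that can be guaranteed over all markets consistent with the investor's knowledge. This robust problem was introduced by Kardaras and Robertson \cite{KR12}, and Bayraktar and Huang \cite{BH13} allowed for uncertain covariance. In both papers the answer is a principal eigenfunction on the whole state space. In \cite{KR21} the inputs are the covariance function and the invariant density of all the market weights; see \cite{IL24} for open markets and \cite{BIMT26,IKLT22} for stochastic factors. Itkin and Larsson \cite{IL22} imposed long-only constraints by restricting to concave generating functions, and characterized the optimizer by a variational problem on the simplex. Explicit solutions are known for two stocks and for special covariance structures, but the inputs remain functions of $n-1$ variables. This is the information that \cite{CW22} declined to assume. More recently, Xu and Cui \cite{XC26} evaluated the worst-case growth of a given generated portfolio over a family of paths. Uncertainty about correlations has also been studied in mean-variance problems \cite{PWZ18}.

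In this paper we pose the robust problem with one-dimensional inputs. The first is a \emph{volatility profile} $m$: the market weights, taken together, accumulate local time at the size $x$ at a long-run rate of at least $m(x)$. This is a size-by-size version of the sufficient volatility condition of \cite{FK05}. The second is a bound $\kappa\in[2,n]$ on the largest eigenvalue of the instantaneous correlation matrix of the weights. The third, which may be zero, is a floor under the capital distribution curve. We work in continuous time, in a closed market without transaction costs, and assume nothing about drifts. The investor may use any predictable strategy. Our conclusion is that in large markets it is enough to consider
\begin{equation} \label{eqn:family}
\varphi(\mathbf p)=\frac1\kappa\sum_{i=1}^n\ell(p_i),\qquad e^\ell\text{ concave},
\end{equation}
which is \eqref{eqn:CW} with $n$ replaced by $\kappa$.

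Our main results are Theorems \ref{thm:long} and \ref{thm:exact}. Let $m$ be continuous and supported in $(a,b)$, where $0<a<b<\frac12$, and let $\bar m$ be its running maximum. Theorem \ref{thm:long} compares the value of the long-only problem with
\begin{equation} \label{eqn:intro.long}
\frac12\sup_\theta\,\max\left\{\frac1{N(\theta)}\int_a^\theta\frac{\dd\bar m(x)}x,\ \frac{m(\theta)}{C(\theta)}\right\}.
\end{equation}
Here $N(\theta)$ and $C(\theta)$ are the number of stocks and the amount of capital that the floor allows at sizes up to $\theta$. The bounds are nonasymptotic. They show that \eqref{eqn:intro.long} is the value to first order, and is reached within \eqref{eqn:family}, when $\kappa+\log(b/a)$ is small compared with $N(a)$ and $\kappa b$ is small compared with $C(a)$. With no floor and a unimodal profile which is sufficiently spread out, the original family \eqref{eqn:CW} secures a fraction $1-(\kappa+3+2\log(b/a))/n$ of the value (Corollary \ref{cor:CW}). For other profiles it can secure an arbitrarily small fraction.

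Theorem \ref{thm:exact} allows short sales, and assumes that the weights stay below $b$ and do not approach $0$ or $b$ exponentially fast. If $m$ is $C^2$ with a unique nondegenerate maximum and the market satisfies an explicit size condition, the value is exactly
\begin{equation} \label{eqn:intro.exact}
\frac1{2\kappa}\int_0^b f'(x)^2\,\dd x,\qquad f=\text{the least concave majorant of }\sqrt m\text{ on }[0,b],
\end{equation}
and \eqref{eqn:family} with $\ell=\log f$ attains it. In this case separability costs nothing, even for finite $n$.

The lower bounds use familiar tools. Nonsmooth generating functions are treated in \cite{KK20,KR17}. The link between local times and small-stock portfolios goes back to Fernholz \cite{F01}; see also \cite{BFPRS18,VK15}. The square root in \eqref{eqn:intro.exact} already appears in the one-dimensional solution of \cite[Section 2.1]{KR21}, and bounding a many-particle quantity by a one-particle energy recalls the inequality of \cite{HO77}. The main work here is the construction of markets in which no strategy can do better. The difficulty is that the weights must sum to one, so the worst one-dimensional dynamics cannot be run independently for each stock.

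Section \ref{sec:prelim} introduces the market and a pathwise inequality for separable portfolios. Section \ref{sec:problem} states the robust problems. They are treated in Sections \ref{sec:long} and \ref{sec:exact}, and Section \ref{sec:conclusion} lists limitations and further questions. Three technical lemmas are proved in the Appendix.

\section{Separable functionally generated portfolios} \label{sec:prelim}

\subsection{Markets and portfolios}
Let $\Delta_n$ be the open unit simplex in $\mathbb R^n$, and write $p_{(1)}\geq\cdots\geq p_{(n)}$ for the ordered coordinates of a vector $\mathbf p$. Let $\bmu$ be the coordinate process on $C([0,\infty);\Delta_n)$ with its right-continuous natural filtration. A \emph{market} is a probability measure $\PP$ under which $\bmu$, the vector of market weights, is a semimartingale. We will construct markets on other probability spaces. Their drifts will be adapted to the filtration of $\bmu$, so their semimartingale decompositions carry over.

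A \emph{portfolio} is a predictable process $\bpi$ with $\sum_i\pi_i=1$ whose relative value
\[
\frac{\dd V_{\bpi}}{V_{\bpi}}=\sum_{i=1}^n\pi_i\frac{\dd\mu_i}{\mu_i},\qquad V_{\bpi}(0)=1,
\]
is well defined in every market under consideration. It is \emph{long-only} if $\pi_i\geq0$ for all $i$ in these markets. Its growth rate is
\[
G(\bpi;\PP)=\operatorname*{ess\,inf}_{\PP}\ \liminf_{t\to\infty}\frac1t\log V_{\bpi}(t).
\]
Our upper bounds hold almost surely for the limit superior. The results are therefore unchanged if growth is defined in probability, as in \cite{KR21}.

Let $L_t^x(\mu_i)$ be the semimartingale local time of $\mu_i$, chosen right-continuous in $x$ \cite[Chapter VI]{RY99}. The \emph{pooled local time} is $L_t(x)=\sum_iL_t^x(\mu_i)$. For measurable $h\geq0$ it satisfies
\begin{equation} \label{eqn:occupation}
\sum_{i=1}^n\int_0^th(\mu_i)\,\dd\langle\mu_i\rangle=\int h(x)L_t(x)\,\dd x.
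\end{equation}

For a square matrix $c$, let $\dg(c)$ be its diagonal part. We say that a market has \emph{correlation bound} $\kappa$ if, as matrix-valued measures,
\begin{equation} \label{eqn:correlation}
\dd\langle\bmu\rangle\preceq\kappa\dg(\dd\langle\bmu\rangle)\quad\text{a.s.}
\end{equation}
By the Cauchy--Schwarz inequality, every market has correlation bound $n$. A sum of matrices $w_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$ with $w_{ij}\geq0$ satisfies $c\preceq2\dg(c)$, because $(v_i-v_j)^2\leq2v_i^2+2v_j^2$.

\subsection{A pathwise inequality}
Let $g$ be concave on an open interval which contains all the market weights, and let $g'$ be its left derivative. The \emph{separable} function $\varphi(\mathbf p)=\sum_ig(p_i)$ generates the portfolio map
\begin{equation} \label{eqn:weights}
\pi^g_i(\mathbf p)=p_i\Big(1+g'(p_i)-\sum_{j=1}^np_jg'(p_j)\Big).
\end{equation}
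These weights are nonnegative if $g'\geq0$ and $\sum_jp_jg'(p_j)\leq1$. Define the signed measure
\[
\eta_g(\dd x)=-g''(\dd x)-\kappa\,g'(x)^2\,\dd x.
\]
Since $(e^{\kappa g})''=-\kappa e^{\kappa g}\eta_g$, we have $\eta_g\geq0$ if and only if $\varphi$ has the form \eqref{eqn:family}.

\begin{lemma} \label{lem:pathwise}
In a market with correlation bound $\kappa$,
\begin{equation} \label{eqn:pathwise}
\log V_{\bpi^g}(t)\geq\varphi(\bmu(t))-\varphi(\bmu(0))+\frac12\int L_t(x)\,\eta_g(\dd x).
\end{equation}
Equality holds if $\dd\langle\bmu\rangle\,\mathbf w=\kappa\dg(\dd\langle\bmu\rangle)\,\mathbf w$, where $w_i=g'(\mu_i)$.
\end{lemma}

\begin{proof}
As $\sum_i\dd\mu_i=0$, we have $\log V_{\bpi^g}=I-\frac12\langle I\rangle$ with $I=\sum_i\int g'(\mu_i)\,\dd\mu_i$. The It\^o--Tanaka formula gives
\[
I(t)=\varphi(\bmu(t))-\varphi(\bmu(0))-\frac12\int L_t(x)\,g''(\dd x).
\]
By \eqref{eqn:correlation} and \eqref{eqn:occupation}, $\langle I\rangle(t)\leq\kappa\int g'(x)^2L_t(x)\,\dd x$, with equality under the stated condition.
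\end{proof}

Thus the factor $\frac1n$ in \eqref{eqn:CW} corresponds to knowing nothing about correlations.

\section{The robust optimization problem} \label{sec:problem}
Throughout the paper the data are the following.
\begin{itemize}
\item Numbers $0<a<b<\frac12$ and a \emph{profile} $m$, that is, a continuous function $m\geq0$, not identically zero, with compact support in $(a,b)$.
\item A number $\kappa\in[2,n]$.
\item A \emph{floor} $\mathbf u$, that is, numbers $u_1\geq\cdots\geq u_n\geq0$.
\end{itemize}

\begin{definition} \label{def:markets}
Let $\mathcal M$ be the set of markets with correlation bound $\kappa$ such that
\begin{enumerate}
\item[(i)] for each $x$, $\liminf_{t\to\infty}L_t(x)/t\geq m(x)$ a.s.;
\item[(ii)] a.s., $\mu_{(k)}(t)\geq u_k$ for all $k$ and $t$.
\end{enumerate}
Let $\mathcal M_b$ be the set of markets with correlation bound $\kappa$ which satisfy (i) and
\begin{enumerate}
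\item[(iii)] a.s., for each $i$, $\mu_i(t)<b$ for all $t$ and $\log\big(\mu_i(t)(b-\mu_i(t))\big)=o(t)$.
\end{enumerate}
\end{definition}

Suppose that the average number of stocks with weight in $\dd x$ is $\rho(x)\,\dd x$, and that their log weights have volatility $\sigma(x)$. Then the pooled local time grows at the rate $\sigma(x)^2x^2\rho(x)$. So the profile combines two standard empirical curves, the capital distribution and volatility by size \cite{CSW24}. The weights of a market in $\mathcal M$ may leave $(a,b)$; we merely do not rely on volatility outside this interval.

Condition (ii) expresses stability of the capital distribution. If $\sum_ku_k=1-\delta$, it keeps the ranked weights within $\ell^1$-distance $\delta$ of $\mathbf u$. Condition (iii) combines diversity with a coherence condition in the sense of \cite{F02}.

\begin{problem}[Robust growth] \label{prob:main}
Determine
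\[
J_+=\sup_{\bpi\text{ long-only}}\ \inf_{\PP\in\mathcal M}G(\bpi;\PP)
\qquad\text{and}\qquad
J=\sup_{\bpi}\ \inf_{\PP\in\mathcal M_b}G(\bpi;\PP).
\]
\end{problem}

We write $J_+^{\mathrm{sep}}$ for the first supremum restricted to long-only portfolios generated by functions of the form \eqref{eqn:family}.

\begin{lemma} \label{lem:guarantee}
Let $\PP\in\mathcal M\cup\mathcal M_b$. If $\eta_g\geq0$ and $\varphi(\bmu(t))=o(t)$ a.s., then
\[
G(\bpi^g;\PP)\geq\frac12\int m\,\dd\eta_g.
\]
\end{lemma}

\begin{proof}
By Fubini's theorem, almost surely the inequality in Definition \ref{def:markets}(i) holds for $\eta_g$-almost every $x$. Divide \eqref{eqn:pathwise} by $t$ and apply Fatou's lemma.
\end{proof}

This guarantee is stable in a dimension-free sense. If the true profile is only $(1-\epsilon)m$, the guarantee is multiplied by $1-\epsilon$.

\section{Long-only portfolios} \label{sec:long}

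\subsection{The main estimate}
Let $\bar m(x)=\max_{y\leq x}m(y)$. For $\theta\in[a,b]$ define
\begin{gather*}
N(\theta)=\#\{k:u_k\leq\theta\},\qquad C(\theta)=1-\sum_{k:\,u_k>\theta}u_k,\\
A(\theta)=\int_a^\theta\frac{\dd\bar m(x)}x=\frac{\bar m(\theta)}\theta+\int_a^\theta\frac{\bar m(x)}{x^2}\,\dd x.
\end{gather*}
All three functions are nondecreasing. If $\mathbf p\in\Delta_n$ respects the floor, then
\begin{equation} \label{eqn:floor}
\#\{i:p_i\leq\theta\}\leq N(\theta),\qquad\sum_{i:\,p_i\leq\theta}p_i\leq C(\theta).
\end{equation}
Put
\[
\Lambda(y,z)=\frac12\sup_{\theta\in[a,b]}\max\left\{\frac{A(\theta)}{N(\theta)+y},\ \frac{m(\theta)}{C(\theta)+z}\right\},
\]
so that \eqref{eqn:intro.long} is $\Lambda(0,0)$.

\begin{theorem} \label{thm:long}
Let $n_0=3+2\log(b/a)$. Suppose that $N(a)>n_0$ and $\sum_ku_k<1-2b$. Then
\[
\Lambda(4\kappa,\kappa b)\leq J_+^{\mathrm{sep}}\leq J_+\leq\Lambda(-n_0,-2b).
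\]
In particular,
\[
\frac{J_+^{\mathrm{sep}}}{J_+}\geq\min\left\{\frac{N(a)-n_0}{N(a)+4\kappa},\ \frac{C(a)-2b}{C(a)+\kappa b}\right\}.
\]
Moreover, $J_+\geq\Lambda(4\kappa,0)$.
\end{theorem}

No shape restriction is placed on the profile. Without a floor we have $N\equiv n$ and $C\equiv1$, and the only hypothesis is $n>n_0$.

\subsection{Threshold portfolios}
The two terms in $\Lambda$ correspond to two ways of holding the stocks smaller than $\theta$: with roughly equal weights, or roughly in proportion to capitalization. In both cases the remaining wealth is put in the market portfolio.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:long}]
Fix $\theta\in[a,b]$. The functions $g$ below are bounded, so Lemma \ref{lem:guarantee} applies once $\eta_g\geq0$.

\emph{Equal weights.} Let $R=\{x\in[a,\theta]:m(x)=\bar m(x)\}$, a closed set containing $a$. Replacing $\theta$ by $\max R$ leaves $A(\theta)$ unchanged and does not increase $N(\theta)$, so we may assume that $\theta\in R$. For $x\leq\theta$ let $x^*=\min(R\cap[x,\theta])$. With $\nu=\max\{N(\theta),2\kappa\}$, define
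\[
g'(x)=\frac{\mathbf 1_{\{x\leq\theta\}}}{\kappa x+(\nu-\kappa)x^*}.
\]
This function is bounded, nonincreasing and left-continuous, and $0\leq xg'(x)\leq1/\nu$. By \eqref{eqn:floor}, $\bpi^g$ is long-only.

On $[0,\theta]$ the function $1/g'(x)-\kappa x$ is nondecreasing, and it is locally constant outside $R$. Hence $\eta_g$ is nonnegative and carried by $R$. The measure $\dd\bar m$ on $[a,\theta]$ is also carried by $R$, where $g'(x)=1/(\nu x)$. Integrating by parts,
\[
\int m\,\dd\eta_g=\int\bar m\,\dd\eta_g=\int g'\,\dd\bar m-\kappa\int\bar m\,(g')^2\,\dd x\geq\Big(\frac1\nu-\frac\kappa{\nu^2}\Big)A(\theta).
\]
Since $\nu\geq2\kappa$, the factor in parentheses is at least $1/(\nu+2\kappa)\geq1/(N(\theta)+4\kappa)$.

\emph{Capitalization weights.} Let $g'(x)=\mathbf 1_{\{x\leq\theta\}}/(C(\theta)+\kappa x)$. By \eqref{eqn:floor} the portfolio is long-only. The measure $\eta_g$ is a point mass at $\theta$ of size $1/(C(\theta)+\kappa\theta)$. Together the two constructions give $J_+^{\mathrm{sep}}\geq\Lambda(4\kappa,\kappa b)$.

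\emph{Removing the term $\kappa b$.} For this we let $e^\varphi$, rather than $\varphi$, be separable. For $\epsilon>0$ set
\[
\Phi(\mathbf p)=\epsilon+\sum_{i=1}^n\min\{p_i,\theta\}-(n-N(\theta))\theta.
\]
If $\mathbf p$ respects the floor, its $n-N(\theta)$ largest coordinates exceed $\theta$. So $\Phi-\epsilon$ is the sum of $\min\{p_i,\theta\}$ over the other coordinates, and
\[
\epsilon+\sum_{i:\,p_i\leq\theta}p_i\leq\Phi(\mathbf p)\leq\epsilon+C(\theta).
\]
Therefore \eqref{eqn:weights}, with $g'(p_i)$ replaced by $\mathbf 1_{\{p_i\leq\theta\}}/\Phi(\mathbf p)$, is long-only. By Tanaka's formula its value satisfies $\dd V/V=(\dd\Phi(\bmu)+\frac12\dd L_t(\theta))/\Phi(\bmu)$. Hence
\[
\log V(t)=\log\frac{\Phi(\bmu(t))}{\Phi(\bmu(0))}+\int_0^t\frac{\dd L_s(\theta)}{2\Phi(\bmu(s))},
\]
and the growth rate is at least $m(\theta)/(2C(\theta)+2\epsilon)$. Let $\epsilon\downarrow0$.
\end{proof}

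\subsection{An unfavorable market}
For the upper bound we build a market in $\mathcal M$ in which no stock has a relative rate of return above a given $\lambda$. Each stock receives a base weight $q_i$, and the remaining capital $b$ moves rapidly among the stocks. A drift $\lambda q_i$ is then enough for stock $i$ to accumulate local time at a rate of about $2\lambda q_i$, simultaneously at all levels between $q_i$ and $b$.

\begin{lemma} \label{lem:diffusion}
Let $\mathbf q\in(0,1)^n$ have sum $Q=1-b$. Let $\lambda>0$ and $\epsilon\in(0,b/2)$. There is a market with correlation bound $2$ and $\mu_i>q_i$ for all $i$, such that:
\begin{enumerate}
\item[(i)] every long-only portfolio satisfies $\limsup_{t}t^{-1}\log V_{\bpi}(t)\leq\lambda$ a.s.;
\item[(ii)] for each $x\leq b-\epsilon$, almost surely,
\[
\liminf_{t\to\infty}\frac{L_t(x)}t\geq2\lambda\sum_{i:\,q_i<x-\epsilon}q_i\Big(1-\frac{q_i}Q\Big)-\epsilon.
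\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\alpha_i=q_i/Q$ and $\gamma=\lambda Q/b$. Take independent Brownian motions $W_{ij}$, $i<j$, and set $W_{ji}=-W_{ij}$. For a constant $K>0$ consider
\[
\dd Y_i=\gamma(\alpha_i-Y_i)\,\dd t+\sqrt K\sum_{j\neq i}Y_iY_j\,\dd W_{ij},\qquad Y_i(0)=\alpha_i.
\]
The coefficients are locally Lipschitz and preserve $\sum_iY_i=1$. The $i$th equation is linear in $Y_i$ with a positive source term, so $Y_i>0$ by variation of constants. Hence the solution is global and stays in $\Delta_n$. Let $\bmu=\mathbf q+b\mathbf Y$. Its covariance has the form noted after \eqref{eqn:correlation}, so the correlation bound $2$ holds.

The drift of $\mu_i$ is $\lambda Q(\alpha_i-Y_i)\leq\lambda\mu_i$. For a long-only portfolio, $e^{-\lambda t}V_{\bpi}(t)$ is therefore a nonnegative local supermartingale, and it converges. This proves (i).

All the martingales in the rest of the proof have Lipschitz quadratic variation, so they are $o(t)$ a.s. The equation for $Y_i$ shows that the time average of $Y_i$ tends to $\alpha_i$. It\^o's formula for $Y_i^2$ gives $\limsup_t\langle Y_i\rangle(t)/t\leq2\gamma$. Since $\dd\langle Y_i\rangle\geq\frac KnY_i^2(1-Y_i)^2\,\dd t$, the Cauchy--Schwarz inequality yields
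\[
\limsup_{t\to\infty}\frac1t\int_0^tY_i(1-Y_i)\,\dd s\leq\sqrt{2\gamma n/K}.
\]
Suppose $q_i<x-\epsilon$ and $x\leq b-\epsilon$. Then $y=(x-q_i)/b$ lies in $[\epsilon,1-\epsilon]$. Tanaka's formula for $\min\{\mu_i,x\}$ gives
\[
\frac12L_t^x(\mu_i)=\lambda Q\int_0^t(\alpha_i-Y_i)\mathbf 1_{\{Y_i\leq y\}}\,\dd s+o(t).
\]
Considering the cases $Y_i\leq y$ and $Y_i>y$ separately, we see that
\[
(\alpha_i-Y_i)\mathbf 1_{\{Y_i\leq y\}}\geq\alpha_i(1-Y_i)-\frac1\epsilon Y_i(1-Y_i).
\]
Thus $\liminf_tL_t^x(\mu_i)/t\geq2\lambda q_i(1-\alpha_i)-2\lambda\epsilon^{-1}\sqrt{2\gamma n/K}$. Sum over these $i$ and take $K$ large.
\end{proof}

It remains to choose the base weights. We must place enough capital below each level using only $n$ stocks and one unit of capital, while respecting the floor. The two terms in $\Lambda$ are the only obstructions.

\begin{lemma} \label{lem:placement}
Suppose that $\sum_ku_k<1-2b$. Let $h$ be continuous and strictly increasing on $[a,b]$, with $h(a)=0$ and
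\begin{equation} \label{eqn:capacity}
h(\theta)\leq C(\theta)-2b,\qquad\int_a^\theta\frac{\dd h(x)}x\leq N(\theta)-n_0,\qquad\theta\in[a,b].
\end{equation}
Then there is $\mathbf q\in(0,1)^n$ with sum $Q=1-b$ such that $q_{(k)}\geq u_k$ for all $k$ and
\[
\sum_{i:\,q_i<x}q_i\Big(1-\frac{q_i}Q\Big)\geq h(x),\qquad x\in[a,b].
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:placement}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:long}]
Let $\lambda>\lambda_0=\Lambda(-n_0,-2b)$. On $[a,b]$ we have $A\leq2\lambda_0(N-n_0)$ and, as $C$ is nondecreasing, $\bar m\leq2\lambda_0(C-2b)$. Both $N-n_0$ and $C-2b$ are bounded away from zero. So for small $\delta>0$ the function
\[
h(x)=\frac{\bar m(x)+\delta(x-a)}{2\lambda}
\]
satisfies \eqref{eqn:capacity}. Let $\mathbf q$ be given by Lemma \ref{lem:placement}.

We have $2\lambda h>m$ on the compact support of $m$. Choose $\epsilon$ so small that this support lies in $[a+\epsilon,b-\epsilon]$ and $2\lambda h(x-\epsilon)-\epsilon\geq m(x)$ on it. The market of Lemma \ref{lem:diffusion} then belongs to $\mathcal M$, and so $J_+\leq\lambda$. Finally, the bound on $J_+^{\mathrm{sep}}/J_+$ follows by comparing denominators, since $N$ and $C$ are nondecreasing.
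\end{proof}

\subsection{The family of Campbell and Wong}
In \cite{CW22}, $\mathcal E_\beta$ denotes the exponentially concave functions $\ell$ on $[0,1]$ with $\ell(\frac12)=0$ and a $\beta$-Lipschitz derivative. The corresponding portfolio is $\bpi^{\ell/n}$ in our notation.

\begin{corollary} \label{cor:CW}
Let $\mathbf u=0$ and $n>n_0$. Suppose that $m$ attains its maximum at $\theta$, is nondecreasing on $[0,\theta]$, and satisfies
\begin{equation} \label{eqn:spread}
n\,m(\theta)\leq(1-2b)A(\theta).
\end{equation}
Then
\[
\sup_{\beta>0}\ \sup_{\ell\in\mathcal E_\beta}\ \inf_{\PP\in\mathcal M}G(\bpi^{\ell/n};\PP)\geq\Big(1-\frac{\kappa+n_0}n\Big)J_+.
\]
\end{corollary}

\begin{proof}
By Theorem \ref{thm:long} and \eqref{eqn:spread}, $J_+\leq A(\theta)/(2n-2n_0)$. Let $f_\epsilon$ be smooth and concave, equal to $x+\epsilon$ on $[0,\theta]$ and constant on $[\theta+\epsilon,1]$. Up to an additive constant, $\log f_\epsilon$ belongs to some $\mathcal E_\beta$. For $g=\frac1n\log f_\epsilon$ we have $-g''\geq n(g')^2$, so $\eta_g\geq(1-\kappa/n)(-g'')\geq0$. As $\epsilon\downarrow0$,
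\[
-n\int m\,g''\,\dd x\longrightarrow\int_a^\theta\frac{m(x)}{x^2}\,\dd x+\frac{m(\theta)}\theta=A(\theta).
\]
By Lemma \ref{lem:guarantee} the supremum is at least $(1-\frac\kappa n)\frac{A(\theta)}{2n}\geq(1-\frac\kappa n)(1-\frac{n_0}n)J_+$.
\end{proof}

The functions in this proof converge to $\ell(x)=\log\min\{x,\theta\}$. Its portfolio puts $1/n$ in each stock smaller than $\theta$ and the remainder in the market. So the portfolio weight, as a function of rank, has one jump. A jump was also observed in the numerical optimizers of \cite[Section 5.3]{CW22}.

\begin{example}[Dispersed capital]
Let $m(x)=\sigma^2x^2\rho(x)$, where $\rho$ is the density of stocks by size, so that $\int\rho=n$. At a maximizer $\theta$ we have $A(\theta)=\int_0^\infty\bar m(x)x^{-2}\,\dd x\geq n\sigma^2$. Also, $x^2\rho(x)$ is the density of capital per unit of log size. So \eqref{eqn:spread} holds whenever this density is at most $1-2b$. For a Zipf-like distribution on $(a,b)$ the density is about $1/\log(b/a)$.
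\end{example}

\begin{example}[Volatility of large stocks only]
A condition such as \eqref{eqn:spread} is needed. Let $\mathbf u=0$, $n>n_0$ and $m^*=\max m$, so that $J_+\geq m^*/2$. Let $\mu_1$ be a reflected Brownian motion on $[a,b]$ with variance rate $m^*(b-a)/2$. Put $\mu_2=a+b-\mu_1$ and keep the other weights constant. This market belongs to $\mathcal M$, and each reflection term of $\mu_1$ grows at the rate $m^*/4$. For $\ell\in\mathcal E_\beta$ we have $-1/(1-x)\leq\ell'(x)\leq1/x$ \cite[Lemma A.1]{CW22}, so in this market
\[
G(\bpi^{\ell/n};\PP)\leq\frac{m^*}{2n}\big(\ell'(a)-\ell'(b)\big)\leq\frac{1/a+2}n\,J_+.
\]
When $na$ is large, \eqref{eqn:CW} therefore captures little of the value. If $\kappa/n$, $n_0/n$ and $\kappa b$ are small, \eqref{eqn:family} still captures almost all of it. The loss is then due to the factor $\frac1n$ and not to separability.
\end{example}

\section{An exact solution with short sales} \label{sec:exact}

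\subsection{Statement of the result}
Let $f$ be the least concave majorant of $\sqrt m$ on $[0,b]$. It is positive on $(0,b)$, vanishes at the endpoints, and is affine on each component of $\{f>\sqrt m\}$. In particular, $f$ is Lipschitz and comparable to $x(b-x)$, and $-f''$ is a finite measure carried by the points of $(0,b)$ where $f^2=m$. Put $s=f'/f$.

\begin{assumption} \label{ass:peak}
The profile $m$ is $C^2$ and has a unique maximizer $\theta$, with $m''(\theta)<0$.
\end{assumption}

\begin{lemma} \label{lem:shape}
Under Assumption \ref{ass:peak}, $s$ is continuous and strictly decreasing on $(0,b)$, with $s(\theta)=0$. Moreover, there is an integer $r\geq3$ such that for $x,y\in(0,b)$,
\begin{equation} \label{eqn:asymmetry}
|y-\theta|\leq\frac{|x-\theta|}{r-2}\quad\Longrightarrow\quad|s(y)|\leq|s(x)|.
\end{equation}
\end{lemma}

\begin{proof}
See Appendix \ref{app:shape}.
\end{proof}

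The integer $r$ measures the asymmetry of the profile. It is unchanged when either axis is rescaled, and we may take $r=3$ if $m$ is symmetric about $b/2$.

\begin{theorem} \label{thm:exact}
Let $\bpi^*$ be generated by $\varphi(\mathbf p)=\frac1\kappa\sum_i\log f(p_i)$, and let
\[
\lambda^*=\frac1{2\kappa}\int_0^bf'(x)^2\,\dd x.
\]
\begin{enumerate}
\item[(i)] For every profile, $G(\bpi^*;\PP)\geq\lambda^*$ for all $\PP\in\mathcal M_b$.
\item[(ii)] Suppose that Assumption \ref{ass:peak} holds and that $d=r\lceil\kappa\rceil$ satisfies
\begin{equation} \label{eqn:size}
0<1-d\theta<(n-d)b.
\end{equation}
Then there is a market $\PP^*\in\mathcal M_b$ in which every portfolio satisfies $\limsup_tt^{-1}\log V_{\bpi}(t)\leq\lambda^*$ a.s. Consequently $J=\lambda^*$, and $(\bpi^*,\PP^*)$ is a saddle point.
\end{enumerate}
\end{theorem}

Condition \eqref{eqn:size} holds whenever $d\leq\min\{1/b,\,n-1/b\}$.

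\begin{proof}[Proof of Theorem \ref{thm:exact}(i)]
For $g=\frac1\kappa\log f$ we have $\eta_g=-f''/(\kappa f)\geq0$. Since $m=f^2$ on the support of this measure, integration by parts gives
\begin{equation} \label{eqn:energy}
\int m\,\dd\eta_g=\int f^2\,\dd\eta_g=-\frac1\kappa\int f(x)\,f''(\dd x)=2\lambda^*.
\end{equation}
By Definition \ref{def:markets}(iii), $\varphi(\bmu(t))=o(t)$. Now apply Lemma \ref{lem:guarantee}.
\end{proof}

\subsection{The least favorable covariance}
Assume the hypotheses of part (ii), and write $\mathbf s=\mathbf s(\mathbf p)=(s(p_i))_{i=1}^n$. If the covariance rate is $c$, then $\bpi^*$ is log-optimal when the drift is $c\,\mathbf s/\kappa$. On the other hand, each weight is a time change of a diffusion with invariant density proportional to $f^2$ when the drift is $\dg(c)\,\mathbf s$. So we look for $c$ with $c\,\mathbf s=\kappa\dg(c)\,\mathbf s$.

Because the weights sum to one, there is no such $c\neq0$ when they all lie on the same side of $\theta$. We keep the market away from these states by conserving additional sums. Split the first $d$ stocks into $\lceil\kappa\rceil$ blocks of size $r$. Let $U$ be the set of $\mathbf p\in(0,b)^n$ whose coordinates have mean $\theta$ in each block, and whose last $n-d$ coordinates equal $(1-d\theta)/(n-d)$. By \eqref{eqn:size}, $U$ is a nonempty subset of $\Delta_n$, open in its affine hull. Its tangent space $T$ consists of the vectors which sum to zero on each block and vanish outside the blocks. For $\mathbf p\in U$ define
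\[
\mathcal C(\mathbf p)=\big\{c\succeq0:\ \operatorname{tr}c=1,\ \operatorname{range}c\subset T,\ c\preceq\kappa\dg(c),\ c\,\mathbf s=\kappa\dg(c)\,\mathbf s\big\}.
\]
These sets are convex and uniformly bounded, and $\mathcal C$ has a closed graph over $U$. The next lemma is the key step.

\begin{lemma} \label{lem:covariance}
The set $\mathcal C(\mathbf p)$ is nonempty for every $\mathbf p\in U$.
\end{lemma}

\begin{proof}
By compactness, the set of $\mathbf p$ with $\mathcal C(\mathbf p)\neq\emptyset$ is closed in $U$. So we may assume that within each block the coordinates are distinct and differ from $\theta$. The numbers $s_i=s(p_i)$ in a block are then distinct and nonzero, and both signs occur.

\emph{Step 1: one block.} We find a nonzero matrix $\Sigma$ on the block, and $\rho\in(1,2]$, such that
\begin{equation} \label{eqn:block}
\Sigma\mathbf 1=0,\qquad0\preceq\Sigma\preceq2\dg(\Sigma),\qquad\Sigma\,\mathbf s=\rho\dg(\Sigma)\,\mathbf s.
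\end{equation}
We first select a set $I$ of indices. If each sign occurs at least twice, let $I$ contain two indices of each sign. Otherwise one coordinate $x$ is alone on its side of $\theta$. The distances of the other $r-1$ coordinates from $\theta$ add up to $|x-\theta|$, so two of them are at most $|x-\theta|/(r-2)$. Let $I$ consist of these two indices and that of $x$. By \eqref{eqn:asymmetry}, after relabeling and possibly replacing $\mathbf s$ by $-\mathbf s$, we then have $I=\{1,2,3\}$ and $0<s_1<s_2\leq-s_3$.

For $\gamma\in\mathbb R$ define a probability vector on $I$ by
\[
\omega_i=\alpha\max\{1+\gamma/s_i,\,0\},
\]
where $\alpha=\alpha(\gamma)>0$ is the normalizing constant. Let $F(\gamma)=\sum_{i\in I}\omega_i(1-\omega_i)s_i$. This function is continuous. For large $\gamma$ exactly the two indices with $s_i>0$ have positive weight, so $F(\gamma)>0$.

If $|I|=4$, then likewise $F(\gamma)<0$ for very negative $\gamma$. If $|I|=3$, then at $\gamma=-s_1$ we have $\omega_1=0$ and $F=\omega_2\omega_3(s_2+s_3)\leq0$. So $F$ has a zero $\gamma$, with $\gamma\geq-s_1$ in the second case. In either case at least two weights are positive there. Some index has $\gamma/s_i\geq0$, and for this index $\alpha\leq\omega_i<1$.

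Let $\bar s=\sum_i\omega_is_i$. When $\omega_i>0$ we have $(1-\omega_i)s_i=(1-\alpha)s_i-\alpha\gamma$. Thus $F(\gamma)=0$ says that $\alpha\gamma=(1-\alpha)\bar s$, and hence
\begin{equation} \label{eqn:eigen}
\omega_i(1-\omega_i)s_i=(1-\alpha)\,\omega_i(s_i-\bar s),\qquad i\in I.
\end{equation}
Take $\Sigma=\sum_{i<j}\omega_i\omega_j(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$. Then $\Sigma_{ii}=\omega_i(1-\omega_i)$ and $(\Sigma\,\mathbf s)_i=\omega_i(s_i-\bar s)$. So \eqref{eqn:eigen} gives \eqref{eqn:block} with $\rho=1/(1-\alpha)>1$. The bound $\Sigma\preceq2\dg(\Sigma)$ forces $\rho\leq2$.

\emph{Step 2: correlating the blocks.} Let $(\Sigma_j,\rho_j)$ be the pair found for block $j$, and let $E_j=\dg(\Sigma_j)$. We work on the coordinates where these diagonals are positive, and extend the final matrix by zero. The correlation matrix $R_j=E_j^{-1/2}\Sigma_jE_j^{-1/2}$ has spectrum in $[0,2]$. The unit vector $\xi_j$ in the direction of $E_j^{1/2}\mathbf s$ is an eigenvector with eigenvalue $\rho_j$. For $z\in[0,1]$ let
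\[
R(z)=\bigoplus_jR_j+z\sum_{j\neq l}\sqrt{\rho_j\rho_l}\;\xi_j\xi_l^\top.
\]
This matrix has unit diagonal. On the orthogonal complement of the $\xi_j$ it agrees with $\bigoplus_jR_j$. On their span it is represented by the matrix with entries
\[
(1-z)\rho_j\delta_{jl}+z\sqrt{\rho_j\rho_l},
\]
which is positive semidefinite and has nonnegative entries. The largest eigenvalue of the latter is $\max_j\rho_j\leq2\leq\kappa$ at $z=0$, and $\sum_j\rho_j>\kappa$ at $z=1$. Choose $z$ so that it equals $\kappa$, and let $(y_j)$ be a corresponding eigenvector with nonnegative entries. Put
\[
E=\bigoplus_j\frac{y_j^2}{\mathbf s^\top E_j\mathbf s}\,E_j,\qquad c=E^{1/2}R(z)E^{1/2}.
\]
Then $\dg(c)=E\neq0$ and $0\preceq c\preceq\kappa E$. Since $E^{1/2}\mathbf s=\sum_jy_j\xi_j$, we get $c\,\mathbf s=\kappa E\,\mathbf s$. Finally, $E_j^{1/2}\mathbf 1$ lies in the kernel of $R_j$. It is thus orthogonal to every $\xi_l$ and lies in the kernel of $R(z)$. Hence the range of $c$ is contained in $T$. Dividing $c$ by its trace completes the proof.
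\end{proof}

\subsection{The least favorable market}
We do not claim that $\mathcal C$ has a continuous selection. Convexity makes this unnecessary, by a standard compactness argument from the theory of relaxed controls. Martingales with controlled, degenerate covariance were used in SPT for a different purpose by Larsson and Ruf \cite{LR21}.

\begin{lemma} \label{lem:inclusion}
To each point $x$ of a Euclidean space, assign a nonempty convex set $\mathcal F(x)$ of pairs $(\beta,c)$, where $\beta$ is a vector and $c$ is a positive semidefinite matrix. Suppose that these sets are uniformly bounded and that $\mathcal F$ has a closed graph. Then for any $x_0$ there is a continuous semimartingale $X=x_0+\int\beta\,\dd t+M$, with $M$ a martingale and $\langle M\rangle=\int c\,\dd t$, such that a.s.\ $(\beta(t),c(t))\in\mathcal F(X(t))$ for almost every $t$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:inclusion}.
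\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}(ii)]
Let $g=\frac1\kappa\log f$ and $Z=\int_0^bf^2\,\dd x$.

\emph{Step 1: one stock.} Consider the diffusion
\begin{equation} \label{eqn:one.stock}
\dd Y=s(Y)\,\dd t+\dd B
\end{equation}
on $(0,b)$. Its scale density $f^{-2}$ is not integrable at either endpoint. So $Y$ never leaves $(0,b)$, and it is positive recurrent with invariant density $f^2/Z$. As $s$ is decreasing, \eqref{eqn:one.stock} has at most one solution for a given starting point and a given path of $B$.

We use the ergodic theorem for additive functionals \cite[Theorem X.3.12]{RY99} in the following form. If $\eta\geq0$ is a measure with $\int f^2\,\dd\eta<\infty$, then
\begin{equation} \label{eqn:ergodic}
\frac1t\int L_t^x(Y)\,\eta(\dd x)\longrightarrow\frac1Z\int f^2\,\dd\eta\quad\text{a.s.}
\end{equation}
By the It\^o--Tanaka formula,
\[
\log\frac{f(Y(t))}{f(Y(0))}=\int_0^ts(Y)\,\dd B+\frac12\int L_t^x(Y)s(x)^2\,\dd x-\frac\kappa2\int L_t^x(Y)\,\eta_g(\dd x).
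\]
By \eqref{eqn:ergodic} and \eqref{eqn:energy}, the last two terms grow at the same linear rate and cancel to first order. The martingale has asymptotically linear quadratic variation. Hence $\log f(Y(t))=o(t)$ a.s.

\emph{Step 2: construction.} Let $\chi(\mathbf p)=\min_if(p_i)^2$. On the affine hull of $U$ define
\[
\mathcal F(\mathbf p)=\big\{\chi(\mathbf p)\,(c\,\mathbf s/\kappa,\ c):c\in\mathcal C(\mathbf p)\big\}\quad\text{for }\mathbf p\in U,
\]
and $\mathcal F(\mathbf p)=\{(0,0)\}$ otherwise. We have $\chi(\mathbf p)|s(p_i)|\leq\|f'\|_\infty\sqrt{\chi(\mathbf p)}$, so $\mathcal F$ is bounded and its graph is closed at the boundary of $U$ as well. By Lemmas \ref{lem:covariance} and \ref{lem:inclusion} there is a corresponding process $\mathbf X$ started in $U$. Up to its exit time $\zeta$ from $U$, it satisfies
\[
\dd X_i=s(X_i)\,\dd\langle X_i\rangle+\dd M_i.
\]
Apply the Dambis--Dubins--Schwarz theorem to each $M_i$ separately. By the uniqueness noted in Step 1, $X_i=Y_i(\langle X_i\rangle)$ on $[0,\zeta)$, where each $Y_i$ solves \eqref{eqn:one.stock}. No independence of the $Y_i$ is needed.

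Let $\tau(t)=\sum_i\langle X_i\rangle(t)=\int_0^t\chi(\mathbf X)\,\dd t'$ for $t\leq\zeta$. If $\tau(\zeta)$ were finite, $\mathbf X$ would stay in a compact subset of $U$. This would force $\zeta=\infty$ and $\tau(\zeta)=\infty$, a contradiction. So $\tau$ increases strictly to infinity. Let $\bmu$ be the time change of $\mathbf X$ for which
\[
\sum_{i=1}^n\langle\mu_i\rangle(t)=Zt,
\]
and let $\PP^*$ be its law. Then $\bmu$ stays in $U$, has correlation bound $\kappa$, and satisfies $\mu_i=Y_i(\langle\mu_i\rangle)$.

\emph{Step 3: the profile.} Apply \eqref{eqn:ergodic} to each $Y_i$ at the time $\langle\mu_i\rangle(t)\leq Zt$. The error is $o(t)$ whether or not this time tends to infinity. Summing over $i$, we obtain
\begin{equation} \label{eqn:pooled.limit}
\frac1t\int L_t(x)\,\eta(\dd x)\longrightarrow\int f^2\,\dd\eta\quad\text{a.s.}
\end{equation}
For a point mass this reads $L_t(x)/t\to f(x)^2\geq m(x)$. In the same way, Step 1 gives $\log f(\mu_i(t))=o(t)$. Thus $\PP^*\in\mathcal M_b$.

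\emph{Step 4: optimality.} Let $\mathbf w=\mathbf s(\bmu)/\kappa$. By the definition of $\mathcal C$, equality holds in \eqref{eqn:pathwise}. So \eqref{eqn:pooled.limit} and \eqref{eqn:energy} give $t^{-1}\log V_{\bpi^*}(t)\to\lambda^*$ a.s. Moreover, $\dd\bmu=\dd\langle\bmu\rangle\,\mathbf w+\dd\mathbf M^*$ for a local martingale $\mathbf M^*$. For any portfolio $\bpi$, the ratio $V_{\bpi}/V_{\bpi^*}$ is therefore the stochastic exponential of
\[
\int\sum_{i=1}^n\Big(\frac{\pi_i}{\mu_i}-w_i\Big)\dd M^*_i.
\]
As a nonnegative local martingale, the ratio has a finite limit. It follows that $\limsup_tt^{-1}\log V_{\bpi}(t)\leq\lambda^*$ a.s.
\end{proof}

Without Assumption \ref{ass:peak}, the formula remains true asymptotically.

\begin{corollary} \label{cor:general}
Fix a continuous function $m_0\geq0$, not identically zero, with compact support in $(0,1)$. For every $\epsilon>0$ there is a constant $K=K(m_0,\epsilon)$ with the following property. If $m(x)$ is a positive multiple of $m_0(x/b)$ and $K\kappa\leq\min\{1/b,\,n-1/b\}$, then
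\[
\lambda^*\leq J\leq(1+\epsilon)^2\lambda^*.
\]
If $m_0$ satisfies Assumption \ref{ass:peak}, this also holds with $\epsilon=0$.
\end{corollary}

\begin{proof}
For the last statement take $K=2r$. In general, choose a smooth profile $m_1\geq m$ which satisfies Assumption \ref{ass:peak} and $\sqrt{m_1}\leq(1+\epsilon)f$. To obtain it, approximate $m$ from above by a smooth function and add a small bump at one of its maximizers. The choice can be made once for $m_0$ and then rescaled. The least favorable market for $m_1$ is admissible for $m$. The concave majorant $f_1$ of $\sqrt{m_1}$ satisfies $f_1\leq(1+\epsilon)f$, so integration by parts gives
\[
\int(f_1')^2=-\int f_1f_1''\leq-(1+\epsilon)\int ff_1''=-(1+\epsilon)\int f_1f''\leq(1+\epsilon)^2\int(f')^2.\qedhere
\]
\end{proof}

\begin{remark}
A bound on $\kappa b$ cannot be avoided. For a fixed shape $m_0$, $\lambda^*$ is a constant multiple of $(\max m)/(\kappa b)$. On the other hand, the portfolios generated by $\Phi$ in Section \ref{sec:long}, with $\mathbf u=0$, show that $J\geq\frac12\max m$. So $J>\lambda^*$ once $\kappa b$ exceeds a constant depending on the shape.
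\end{remark}

\section{Conclusion} \label{sec:conclusion}
We have compared separable generating functions with all trading strategies, for an investor who knows a volatility profile, a correlation bound, and a floor or a cap on the market weights. Under the size conditions of Theorems \ref{thm:long} and \ref{thm:exact}, one exponentially concave function of one variable is nearly optimal without short sales and exactly optimal with them. Several questions remain.
\begin{enumerate}
\item[(i)] Our unfavorable markets may concentrate their volatility in a small part of the market at any given time. An investor who also knows the instantaneous volatility of every stock faces a smaller class of markets, whose value we have not determined.
\item[(ii)] When $\kappa$ is comparable to $n$, the bounds of Theorem \ref{thm:long} no longer agree to first order. The sharp long-only value in this regime is open.
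\item[(iii)] Threshold portfolios trade heavily near the threshold. Under proportional transaction costs, local times should presumably be replaced by numbers of interval crossings.
\item[(iv)] In actual markets, entries and exits help to keep the capital distribution stable \cite{CSW24}. They change a separable generating function one term at a time, which suggests an extension to a varying universe of stocks.
\end{enumerate}

\appendix
\section{Technical proofs}

\subsection{Lemma \ref{lem:placement}} \label{app:placement}
\begin{proof}[Proof of Lemma \ref{lem:placement}]
Let $H(x)=h(x)/(1-x/Q)$, which is continuous and strictly increasing. Since $1-q_i/Q\geq1-x/Q$ when $q_i<x$, it suffices to arrange that
\begin{equation} \label{eqn:cover}
\sum_{i:\,q_i<x}q_i\geq H(x),\qquad x\in[a,b].
\end{equation}
From $h\leq1-2b\leq Q-x$ we get $0\leq H(x)-h(x)\leq x$. Hence \eqref{eqn:capacity} and integration by parts give
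\begin{equation} \label{eqn:capacity.H}
H(\theta)\leq C(\theta)-b,\qquad\int_a^\theta\frac{\dd H(x)}x\leq N(\theta)-2-\log\frac ba.
\end{equation}
Fix $\delta\in(0,a)$ with $n\delta\leq b$, and let $v_j=\max\{u_{n+1-j},\delta\}$. Then $v_1\leq\cdots\leq v_n$ and $\sum_jv_j\leq Q$.

We place the stocks from the bottom up, each as high as \eqref{eqn:cover} allows. Put $y_1=a$, and put $y_{j+1}=H^{-1}(y_1+\cdots+y_j)$ as long as $y_1+\cdots+y_j\leq H(b)$. Then $H(y_{i+1})-H(y_i)=y_i$, so whenever $y_j$ is defined,
\[
\int_a^{y_j}\frac{\dd H(x)}x\geq\sum_{i<j}\frac{y_i}{y_{i+1}}\geq\sum_{i<j}\Big(1-\log\frac{y_{i+1}}{y_i}\Big)\geq j-1-\log\frac ba.
\]
By \eqref{eqn:capacity.H}, $N(y_j)\geq j+1$. Therefore $v_j\leq y_j$, and the sequence ends at an index $l\leq n-1$ with $y_1+\cdots+y_l>H(b)$. Set $y_{l+1}=\infty$.

Let $k\leq l+1$ be the first index for which
\[
y_1+\cdots+y_k+v_{k+1}+\cdots+v_n\geq Q.
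\]
Define $q_j=y_j$ for $j<k$ and $q_j=v_j$ for $j>k$, and choose $q_k$ so that the total is $Q$. Then $q_k\leq y_k$. Also $q_k\geq v_k$, by the minimality of $k$ or, if $k=1$, because $\sum_jv_j\leq Q$. So $q_j\geq v_j$ for all $j$, and $\mathbf q$ is positive and respects the floor.

To prove \eqref{eqn:cover}, we may take $x>a$. If every $q_j<x$, the sum is $Q\geq C(x)-b\geq H(x)$. Otherwise let $j$ be the first index with $q_j\geq x$. The sum in \eqref{eqn:cover} is at least $S=q_1+\cdots+q_{j-1}$, and there are two cases.
\begin{itemize}
\item If $j\leq k$, then $y_j\geq x$. Either $S=H(y_j)$, or $j=l+1$ and $S>H(b)$. So $S\geq H(x)$.
\item If $j>k$, then $v_j\geq x$. For every $\theta\in[a,x)$ we have $S=Q-\sum_{i\geq j}v_i\geq C(\theta)-b\geq H(\theta)$. Let $\theta\uparrow x$.\qedhere
\end{itemize}
\end{proof}

\subsection{Lemma \ref{lem:shape}} \label{app:shape}
\begin{proof}[Proof of Lemma \ref{lem:shape}]
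At a point of $(0,b)$ where $f=\sqrt m$, the concave function $f$ is touched from below by a differentiable function, so it is differentiable there. Elsewhere it is locally affine. Thus $f\in C^1(0,b)$.

Near $\theta$ the function $\sqrt m$ is strictly concave, and outside any neighborhood of $\theta$ it is bounded away from its maximum. Its tangent lines at points close to $\theta$ therefore dominate it on $[0,b]$. So $f=\sqrt m$ near $\theta$. It follows that $s$ vanishes only at $\theta$ and that $s'(\theta)<0$. Since $\dd s=f''(\dd x)/f-s^2\,\dd x$, the function $s$ is strictly decreasing.

Consequently there are constants $c_1,c_2,\delta>0$ such that $|s(x)|\geq c_1|x-\theta|$ on $(0,b)$, and $|s(y)|\leq c_2|y-\theta|$ for $|y-\theta|\leq\delta$. Any integer $r\geq2+\max\{1,\,c_2/c_1,\,b/\delta\}$ satisfies \eqref{eqn:asymmetry}.
\end{proof}

\subsection{Lemma \ref{lem:inclusion}} \label{app:inclusion}
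\begin{proof}[Proof of Lemma \ref{lem:inclusion}]
Choose a Borel selection of $\mathcal F$, and let $X^h=x_0+B^h+M^h$ be the associated Euler scheme, with coefficients frozen on time intervals of length $h$. The processes $B^h$ and $S^h=\langle M^h\rangle$ are Lipschitz, uniformly in $h$. By the Burkholder--Davis--Gundy inequality and Kolmogorov's criterion, the triples $(B^h,M^h,S^h)$ are tight and have uniformly bounded moments on compact time intervals.

By Skorokhod's representation theorem, we may assume that a subsequence converges locally uniformly, almost surely, to $(B,M,S)$. The moment bounds show that $M$ and $MM^\top-S$ are martingales in the filtration generated by the limit. Hence $S=\langle M\rangle$. Put $X=x_0+B+M$.

Fix a path, a time $t$ at which $(B,S)$ is differentiable, and $\epsilon>0$. Let $\mathcal F^\epsilon$ be the closed $\epsilon$-neighborhood of $\mathcal F(X(t))$, which is convex. Since $\mathcal F$ is bounded with a closed graph, $\mathcal F(x)\subset\mathcal F^\epsilon$ for all $x$ near $X(t)$. So for small $\delta$, and then for small $h$, the difference quotient of $(B^h,S^h)$ over $[t,t+\delta]$ is an average of elements of $\mathcal F^\epsilon$ and belongs to it. Letting $h$, $\delta$ and $\epsilon$ tend to zero in this order gives $(B'(t),S'(t))\in\mathcal F(X(t))$.
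\end{proof}

\end{document}
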